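\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,bm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{counter}{Counterexample}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mem}{\mathcal{M}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\hel}{\mathsf{h}^2}

\begin{document}

\title{Nearly closed software: Transfer entropy and the memory cost of computational closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
A macroscopic level resembles software when it can run without reference to its microscopic substrate. Rosas \emph{et al.} proved that an informationally closed spatial coarse-graining is computationally closed, and so is run by a deterministic automaton no larger than the microscopic $\epsilon$-machine. Their theorem, however, requires the transfer entropy $\delta$ from micro to macro to vanish exactly. Here we prove a quantitative version for stationary processes with $\delta>0$. First, the causal states that matter for the macroscopic future admit a deterministic update from macroscopic symbols, with mean squared Hellinger error at most $2\delta$. Second, when there are at most $n$ such states and $2^d$ macroscopic symbols, we determine the worst-case memory of a deterministic automaton whose long-run logarithmic loss is within $\gamma$ of the best macroscopic predictor. For $\gamma$ below an absolute constant, it is $1+\min\{n,\,n\delta/\gamma,\,d/\gamma\}$ bits, up to constants and powers of $\log(n/\gamma)$. For fixed small $\gamma$ and arbitrary finite alphabets, polynomially many states therefore suffice when $\delta\le 1/(n\log^2n)$. In contrast, $\delta=n^{-\alpha}$ with $0<\alpha<1$ can force $\exp(n^{1-\alpha-o(1)})$ states, even for spatial coarse-grainings of Markov chains.
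\end{abstract}

\maketitle

\section{Introduction}

Many complex systems have macroscopic descriptions that appear to follow rules of their own. One way to make this precise is \emph{information closure}: the microscopic past adds nothing to the macroscopic past when predicting the macroscopic future~\cite{bertschinger,pfante,barnett}. Rosas \emph{et al.}~\cite{rosas} gave this statistical condition a computational meaning. Their Theorems~1 and~2 show that an informationally closed spatial coarse-graining is \emph{computationally closed}, meaning that its $\epsilon$-machine is obtained by merging states of the microscopic one. Such a level is predicted optimally by a deterministic automaton that reads only macroscopic symbols and has no more states than the machine beneath it.

Exact closure, however, is fragile. For Markov chains it imposes algebraic constraints that a small perturbation typically destroys. In applications one therefore looks for levels whose transfer entropy $\delta$ from the microscale is merely small~\cite{barnett}. The theorem of Ref.~\cite{rosas} does not apply to these levels, whose $\epsilon$-machines may be infinite. This leaves open whether they still behave like software, and how small $\delta$ has to be.

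Here we answer both questions for stationary processes. We first show that computational closure holds for a single update, up to an error linear in $\delta$. At $\delta=0$ this recovers the implication proved in Ref.~\cite{rosas}. Our main result concerns running the level indefinitely. Suppose that at most $n$ causal states matter for the macroscopic future, that there are at most $2^d$ macroscopic symbols, and that a small excess logarithmic loss $\gamma$ per step is tolerated. Then the memory that a deterministic macroscopic automaton needs in the worst case is
\begin{equation}\label{eq:law}
1+\Phi,\qquad \Phi:=\min\Big\{n,\ \frac{n\delta}{\gamma},\ \frac{d}{\gamma}\Big\},
\end{equation}
up to constants and powers of $\log(n/\gamma)$. The outer terms of the minimum are the costs of two standard predictors. Our contribution is the middle term, which gives the saving due to approximate closure, together with the proof that no substantially larger saving is possible.

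Section~\ref{sec:prelim} recalls the exact theory, and Section~\ref{sec:approach} explains the results informally. Section~\ref{sec:cases} illustrates them, and Section~\ref{sec:discussion} relates them to earlier work. All formal statements and proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Three machines}

Consider a stationary process $\bm X$ and a coarse-graining $Z_t=g(X_{\le t})$, which is called \emph{spatial} if $Z_t=f(X_t)$. Computational mechanics groups together histories that lead to the same forecast~\cite{shalizi}, so a causal state can be identified with that forecast. Three kinds of causal state appear in Ref.~\cite{rosas}:
\begin{equation}\label{eq:states}
E_t=\PP(X_{>t}\in\cdot\,|X_{\le t}),\qquad
E'_t=\PP(Z_{>t}\in\cdot\,|Z_{\le t}),\qquad
U_t=\PP(Z_{>t}\in\cdot\,|X_{\le t}).
\end{equation}
The first two belong to the $\epsilon$-machines of $\bm X$ and $\bm Z$. The third belongs to the \emph{$\upsilon$-machine}, and we call its values \emph{$\upsilon$-states}. For a spatial coarse-graining $U_t=f^*(E_t)$, where $f^*$ takes the image of a law under $f$. In that case there are no more $\upsilon$-states than microscopic causal states.

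\subsection{Exact and approximate closure}

We measure the failure of information closure by the transfer entropy
\begin{equation}\label{eq:defect}
\delta=I(X_{\le t};Z_{t+1}|Z_{\le t}),
\end{equation}
which we call the \emph{defect} of the level. It vanishes exactly when the level is informationally closed at every horizon. Rosas \emph{et al.} show that then $U_t=E'_t$ (causal closure) and, in the spatial case, $E'_t=f^*(E_t)$ (computational closure).

\section{A quantitative approach to closure}\label{sec:approach}

\subsection{How far is the macro from deterministic?}

In a closed level, the next $\upsilon$-state is determined by the current one and the next macroscopic symbol. Our first result (Theorem~\ref{thm:step}) shows that this degrades gradually. For any level with finite defect there is a map $\varphi$ into the $\upsilon$-states such that $\varphi(U_t,Z_{t+1})$ is within mean squared Hellinger distance $2\delta$ of $U_{t+1}$. For spatial coarse-grainings this reads
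\[
f^*(E_{t+1})\approx\varphi\big(f^*(E_t),f(X_{t+1})\big),
\]
so updating and coarse-graining approximately commute. The distance compares laws of the entire future, and the bound does not depend on the size of the machines.

\subsection{Running a nearly closed level}

An automaton that applies $\varphi$ repeatedly accumulates errors, and must correct them from macroscopic observations alone. Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the memory this takes. Let $\Mem$ be the logarithm of the number of states needed in the worst case, and let $\lambda=\log(n/\gamma)$. For $\delta>0$ and $\gamma$ below an absolute constant,
\begin{equation}\label{eq:sandwich}
c\,(\lambda+\Phi/\lambda)\le\Mem\le C\,(\lambda^2+\lambda^4\Phi),
\end{equation}
where $c,C>0$ are absolute constants. The upper bound covers all coarse-grainings with at most $n$ $\upsilon$-states, including spatio-temporal ones. The lower bound already holds for spatial coarse-grainings of Markov chains. Table~\ref{tab:regimes} lists the main regimes.

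\begin{table}[h]
\caption{Worst-case memory for small $\gamma$ and large alphabets ($d\ge n$).}
\label{tab:regimes}
\begin{tabular}{l@{\qquad}l}
\hline\hline
Defect & Memory\\
\hline
$\delta=0$ & at most $\log n$, with no excess loss~\cite{rosas}\\
$0<\delta\le\gamma^2/(n\lambda^2)$ & $\log(n/\gamma)$, up to a constant factor\\
$\gamma/n\le\delta\le\gamma$ & $n\delta/\gamma$, up to constants and powers of $\lambda$\\
$\delta\ge\gamma$ & $n$, up to constants and powers of $\lambda$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{From transfer entropy to memory}

The upper bound uses \emph{probes}: random guesses of the $\upsilon$-state, which are then updated from macroscopic symbols. The key step (Proposition~\ref{prop:epochs}) shows that time splits into epochs, which start at rate at most $20\delta$. A probe launched at any moment has a chance of order $1/n$ of forecasting almost optimally until the current epoch ends. This holds even if the hidden state is never approximately known.

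The automaton cannot locate the epochs, but it can hold contests between probes at several timescales (Proposition~\ref{prop:tournament}). With $k$ challengers per contest, it loses about $n/k$ per epoch before it finds and keeps a good probe. Its excess loss per step is thus about $n\delta/k$, which explains the middle term in Eq.~\eqref{eq:law}.

\section{Case studies}\label{sec:cases}

\subsection{A weak hidden influence}

Suppose that a hidden spin is redrawn at every step and gives the next visible spin a bias $\pm\beta$. The defect is at most $\beta^2$, yet every deterministic update rule picks the wrong $\upsilon$-state half of the time (Example~\ref{ex:weak}). Approximate closure must therefore be judged by comparing forecasts, rather than by counting mistaken states.

\subsection{A slowly switching bias}

Now let the hidden spin flip only rarely. There are still two microscopic causal states, and the defect tends to zero with the flipping rate. However, an automaton needs many states to detect a weak bias. For $\beta=1/(2N)$, every $N$-state automaton has excess loss at least $1/(88N^2)-\delta$ (Counterexample~\ref{cex:two}). Hence no bound on the number of states in terms of $n$ alone can give a loss that vanishes with $\delta$.

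\subsection{Software on faulty hardware}

Take an $n$-state machine whose state is updated deterministically by the symbols it emits, and randomise its state with probability $\eta$ per step. The defect is at most $\eta\log(en/\eta)$, so for fixed $\gamma$ polynomially many states suffice when $\eta\le1/(n\log^3n)$. Our lower bound uses a machine of this kind, which travels around a ring and occasionally emits a noisy parity of its recent output (Proposition~\ref{prop:ring}). An observer with little memory can test only a few parities at a time, so the next fault tends to arrive before it has recovered from the last one.

\section{Discussion}\label{sec:discussion}

\subsection{How closed is closed enough?}

A small transfer entropy does not by itself certify that a level is run by a compact automaton. For fixed small tolerance and large alphabets, the guarantee sets in at $\delta=n^{-1+o(1)}$. A measured defect should therefore be compared with the reciprocal of the number of $\upsilon$-states. This is a worst-case statement, and particular systems may be much cheaper to run.

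\subsection{Related literature and future work}

The closest work is Ref.~\cite{rosas}, from which we take the $\upsilon$-machine and the notions of closure. Exact closure has also been related to lumpability~\cite{pfante,geiger} and to symmetry~\cite{symmetry}. Cifuentes~\cite{cifuentes} proves that minimal predictive machines are stable under perturbations in a residual metric, given a separation hypothesis on their states. Predictive rate-distortion theory~\cite{marzen} compresses causal states without requiring a recursive update, while Feng and Meng~\cite{feng} count the states of recursive predictors and generators. We know of no earlier result that determines memory as a function of transfer entropy. The upper bound of order $d/\gamma$ is due to Sharan \emph{et al.}~\cite{sharan}.

Our proofs borrow several ideas. Part~(ii) of Theorem~\ref{thm:step} is a form of the equivalence between Granger and Sims causality~\cite{chamberlain,gourieroux}. Probes are the particles of sequential Monte Carlo~\cite{gordon}, and we combine them by a finite-precision form of fixed share~\cite{herbster}. Sampling a small pool at several timescales, and arguing that each bad interval offers a chance to capture a good member, comes from low-memory online learning~\cite{pengzhang,pengrubinstein}. There, $S$ bits give regret of order $\sqrt{nT/S}$ over $T$ steps for bounded losses, which would correspond to memory $n\delta/\gamma^2$ here. Ref.~\cite{aliakbarpour} gives a related trade-off for hypothesis selection. Our lower bound adapts Shamir's hide-and-seek argument~\cite{shamir} and the level-one inequality of Boolean analysis~\cite{odonnell}. Counterexample~\ref{cex:two} follows classical work on finite-memory inference~\cite{hellman,leighton}.

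Three limitations remain. The bounds in Eq.~\eqref{eq:sandwich} differ by powers of $\lambda$. Our automata are built from a known model, and only the memory kept between steps is counted. Finally, Theorem~2 of Ref.~\cite{rosas} also makes assertions about lattices of closed levels, which we neither use nor extend.

\subsection{Final remarks}

Transfer entropy is commonly used to score how autonomous a macroscopic level is. The present results give that score a computational meaning, by tying it to the memory that the level may need in order to run on its own.

\appendix*
\section{THE CALCULUS OF NEARLY CLOSED LEVELS}

\subsection{Setting and standing assumptions}

The process $\bm X=\{X_t\}_{t\in\mathbb Z}$ is stationary, $Z_t=g(X_{\le t})$, and both alphabets are discrete. Causal states and the defect are given by Eqs.~\eqref{eq:states} and~\eqref{eq:defect}. Logarithms are natural, $Z_{s:t}=(Z_s,\dots,Z_t)$, and the constants $c$, $C$ and those implicit in $O(\cdot)$ are absolute.

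We write $D$ for the Kullback--Leibler divergence and $\hel(u,v)=\int(\sqrt{du}-\sqrt{dv})^2$ for the squared Hellinger distance. We use the standard inequalities $\hel\le D$ and $2\,\mathrm{TV}^2\le D$ (Pinsker), where $\mathrm{TV}$ is the total variation distance.

For a law $u$ on macroscopic futures, $p(z|u)$ is the probability that the first symbol is $z$, and $u\cdot z$ is the law of the remaining symbols given that event. The law of the first $L$ symbols is $u^{(L)}$.

\subsection{Approximate causal and computational closure}

We begin with a single update, for which the machines may be infinite.

\begin{theorem}\label{thm:step}
Let $\bm Z$ be a coarse-graining of $\bm X$ with defect $\delta<\infty$. Then:
\begin{itemize}
\item[(i)] $\E\,D\big(U_t^{(L)}\big\|(E'_t)^{(L)}\big)\le L\delta$ for every $L$.
\item[(ii)] $\E\,D(U_{t+1}\|U_t\cdot Z_{t+1})\le\delta$, with equality if the $\upsilon$-machine is finite.
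\item[(iii)] There is a measurable map $\varphi$ into the $\upsilon$-states such that $\E\,\hel\big(U_{t+1},\varphi(U_t,Z_{t+1})\big)\le2\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\delta_L=I(X_{\le0};Z_{1:L}|Z_{\le0})$, which is the left side of (i), and let $\rho_L=I(X_1;Z_{2:L+1}|X_{\le0},Z_1)$. The chain rule and stationarity give
\[
\delta_{L+1}=\delta+I(X_{\le0};Z_{2:L+1}|Z_{\le1}),\qquad
\delta_L=\rho_L+I(X_{\le0};Z_{2:L+1}|Z_{\le1}).
\]
Hence $\delta_{L+1}\le\delta_L+\delta$, which proves (i). Since $\delta_L$ is finite and non-decreasing, we also obtain $\rho_L=\delta-(\delta_{L+1}-\delta_L)\le\delta$.

Now $\rho_L=\E\,D\big(U_1^{(L)}\|(U_0\cdot Z_1)^{(L)}\big)$ increases to the left side of (ii), which is therefore at most $\delta$. If there are $n$ $\upsilon$-states, then $\delta_L\le I(U_0;Z_{1:L})\le\log n$. The increments of $\delta_L$ then tend to zero, which gives equality.

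For (iii), put $\bar u=U_0\cdot Z_1$ and let $U'$ be a conditionally independent copy of $U_1$ given $(U_0,Z_1)$. By (ii), both laws almost surely have densities with respect to $\bar u$. The square roots $\xi,\xi'$ of these densities are conditionally i.i.d.\ in $L^2(\bar u)$, so
\[
\E\,\hel(U_1,U')=\E\|\xi-\xi'\|^2\le2\,\E\|\xi-1\|^2=2\,\E\,\hel(U_1,\bar u)\le2\delta.
\]
Write $U'=F(U_0,Z_1,\omega)$ with $\omega$ an independent uniform variable. Fixing a value of $\omega$ that does at least as well as the average yields $\varphi$.
\end{proof}

At $\delta=0$, part (i) is causal closure, and for spatial coarse-grainings part (iii) is computational closure. For finite $\upsilon$-machines, part (ii) also gives a converse. If $U_{t+1}$ is a function of $(U_t,Z_{t+1})$, then it equals its conditional mean $U_t\cdot Z_{t+1}$, and so $\delta=0$. The next example shows that the linear rate in (iii) is optimal.

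\begin{ex}\label{ex:weak}
Let $X_t=(\theta_t,Z_t)$, where the $\theta_t$ are independent fair signs and $Z_{t+1}$ is a sign drawn with mean $\beta\theta_t$ using fresh noise, $0<\beta<1$. Then $\bm Z$ is i.i.d.\ and fair, and $\delta\le\beta^2$. The two $\upsilon$-states are at distance $\hel=2-2\sqrt{1-\beta^2}\ge\beta^2$. Since $U_{t+1}$ is uniform and independent of $(U_t,Z_{t+1})$, every $\varphi$ has error at least $\beta^2/2\ge\delta/2$.
\end{ex}

\subsection{Macroscopic automata}

From now on, the $\upsilon$-machine and the macroscopic alphabet are finite. States and symbols of probability zero are discarded. We write $m_t(z)=\PP(Z_t=z|Z_{<t})$ for the optimal macroscopic forecast and $h=H(Z_t|Z_{<t})$ for the entropy rate.

\begin{definition}[Macroscopic automaton]
A macroscopic automaton has a finite state set $\mathcal S$, a deterministic update $S_t=\varphi(S_{t-1},Z_t)$, and a forecast $q(\cdot|s)$ for each state. Its initial state $S_0$ is a function of $X_{\le0}$. Its \emph{memory} is $\log|\mathcal S|$, and its \emph{excess loss} is
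\[
\Loss=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\log\frac{m_t(Z_t)}{q(Z_t|S_{t-1})}.
\]
\end{definition}

The freedom in $S_0$ allows an $\epsilon$-machine to start in its correct causal state. The automata we construct use a constant $S_0$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} hold under either convention. Since $S_t$ is a function of $X_{\le t}$,
\begin{equation}\label{eq:micro}
\Loss+\delta=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\,D\big(p(\cdot|U_t)\,\big\|\,q(\cdot|S_t)\big).
\end{equation}

\begin{definition}[Memory cost]
For integers $n\ge2$ and $d\ge1$, consider all pairs $(\bm X,\bm Z)$ with at most $n$ $\upsilon$-states, at most $2^d$ macroscopic symbols, and defect at most $\delta$. Then $\Mem(n,d,\delta,\gamma)$ is the supremum, over these pairs, of the least memory of a macroscopic automaton with $\Loss\le\gamma$.
\end{definition}

The process $\bm U$ need not be Markov. Nevertheless, its transition probabilities $T^z_{u,u'}=\PP(Z_1=z,U_1=u'|U_0=u)$ generate the correct macroscopic law.

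\begin{lemma}\label{lem:hmm}
There is a stationary hidden Markov model $(V_t,Z_t)$ with transition probabilities $T^z_{u,u'}$ whose output has the law of $\bm Z$. It satisfies $\E\log[p(Z_t|V_{t-1})/m_t(Z_t)]=\delta$.
\end{lemma}

\begin{proof}
Let $u(w)$ be the probability that the law $u$ gives to the initial word $w$. The tower property gives $U_0(zw)=\E[\bm 1\{Z_1=z\}U_1(w)|X_{\le0}]$. Conditioning on $U_0$ yields $u(zw)=\sum_{u'}T^z_{u,u'}u'(w)$. By induction, the model started at $u$ has output law $u$. The law of $U_0$ is invariant, and starting from it produces the law of $\bm Z$. The stated expectation equals $h-H(Z_1|U_0)=\delta$.
\end{proof}

For constant $S_0$, the excess loss depends only on the law of $\bm Z$. We therefore prove the upper bounds within this model, taken to have exactly $n\ge2$ states. We first record two standard predictors that make no use of closure. The second is that of Ref.~\cite{sharan}.

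\begin{lemma}\label{lem:standard}
Let $0<\gamma\le1/2$ and $\lambda=\log(n/\gamma)$. Excess loss at most $\gamma$ is attainable with memory at most $2n\lambda$, and also with memory at most $2d\lambda/\gamma$.
\end{lemma}

\begin{proof}
The first automaton is a rounded Bayesian filter. Let $G=\lceil n/\gamma\rceil$ and store integers $w_t(v)\in[1,G]$, initially all equal to $1$. Forecast $q_{t+1}(z)\propto\sum_vw_t(v)p(z|v)$, and after reading $z$ set
\[
w_{t+1}(v')=\max\left\{1,\left\lceil G\,\frac{\sum_vw_t(v)T^z_{v,v'}}{\sum_vw_t(v)p(z|v)}\right\rceil\right\}.
\]
The weights always sum to at most $G+n$. By induction,
\[
w_t(v)\prod_{s=1}^tq_s(z_s)\ge\Big(\frac{G}{G+n}\Big)^t\,\PP(Z_{1:t}=z_{1:t},V_t=v).
\]
Summing over $v$, taking expected logarithms and using $H(Z_{1:t})/t\to h$ gives $\Loss\le\log(1+n/G)\le\gamma$. The memory is $n\log G\le2n\lambda$.

The second automaton stores the last $w=\lfloor(\log n)/\gamma\rfloor$ symbols, or all symbols read if there are fewer, and forecasts with their conditional law. The numbers $H(Z_{j+1}|Z_{1:j})-h$ are non-increasing in $j$, and their sum over $0\le j\le w$ is $I(Z_{\le0};Z_{1:w+1})\le\log n$. Hence $\Loss\le(\log n)/(w+1)\le\gamma$. There are at most $2^{dw+1}$ states.
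\end{proof}

\subsection{Epochs and probes}

We now convert a small defect into a property of trajectories.

\begin{definition}[Steady paths and probes]
The \emph{score} of a path of states $v$ on the time interval $(a,b]$ is
\[
\sigma_v(a,b]=\sum_{r=a+1}^b\log\frac{p(Z_r|v_{r-1})}{m_r(Z_r)}.
\]
The path is \emph{steady} on $[s,t]$ if $|\sigma_v(a,b]|\le1$ whenever $s\le a\le b\le t$.

A \emph{probe} born at time $s$ is a random path $W$ with $W_s$ uniform on the $n$ states. On reading $z$ it moves from $v$ to $v'$ with probability $T^z_{v,v'}/p(z|v)$, and it stays at $v$ if $p(z|v)=0$. Its random choices come from a private seed, independent of everything else.
\end{definition}

\begin{proposition}\label{prop:epochs}
For every $M$ there is a partition of $\{0,\dots,M\}$ into $K+1$ intervals, called epochs and determined by $\bm Z$, with the following properties.
\begin{itemize}
\item[(a)] $\E K\le20M\delta$.
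\item[(b)] If $s$ lies in an epoch whose last time is $t$, then a probe born at $s$ is steady on $[s,t]$ with probability at least $1/(2en)$, conditionally on $\bm Z$.
\end{itemize}
\end{proposition}

\begin{proof}
For fixed $s\le t$, let $G_{s,t}=\PP(V\text{ is steady on }[s,t]\,|\,Z_{\le t})$. Put $t_0=0$, and let $t_{i+1}$ be the first $t>t_i$ with $G_{t_i,t}<1/2$, or $\infty$ if there is none. These are stopping times. The epochs start at those $t_i$ that do not exceed $M$.

To prove (a), use the filtration generated by $(\bm V,\bm Z)$. Given the past, $Z_r$ has law $p(\cdot|V_{r-1})$. Hence $\sigma_V(0,t]$ is a submartingale, with mean $t\delta$ by Lemma~\ref{lem:hmm}, and $e^{-\sigma_V(0,t]}$ is a positive supermartingale.

Fix $i$, and put $a=t_i\wedge M$ and $b=t_{i+1}\wedge M$. Let $\tau$ be the first $t\in[a,b]$ with $|\sigma_V(a,t]|>1/2$, or $b$ if there is none. If $V$ is not steady on $[a,b]$, then $|\sigma_V(a,\tau]|>1/2$. The function $y+e^{-y}-1$ is non-negative, and exceeds $1/10$ when $|y|\ge1/2$. Optional stopping, applied to both processes, therefore gives
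\[
\tfrac1{10}\,\PP(V\text{ is not steady on }[a,b])
\le\E\big[\sigma_V(a,\tau]+e^{-\sigma_V(a,\tau]}-1\big]
\le\E\,\sigma_V(a,b].
\]
The event $\{t_i=s,\,t_{i+1}=t\}$ is determined by $Z_{\le t}$, and on it $G_{s,t}<1/2$. So the probability on the left is at least $\frac12\PP(t_{i+1}\le M)$. Summing over $i$ gives $\E K/20\le\E\,\sigma_V(0,M]=M\delta$.

To prove (b), fix $s\le t$ and a path $v$ that is steady on $[s,t]$. For a probe $W$ born at $s$, Bayes' rule gives
\begin{align*}
\PP(V_{s:t}=v|Z_{\le t})
&=\PP(V_s=v_s|Z_{\le s})\prod_{r=s+1}^t\frac{T^{Z_r}_{v_{r-1},v_r}}{m_r(Z_r)}\\
&\le e^{\sigma_v(s,t]}\prod_{r=s+1}^t\frac{T^{Z_r}_{v_{r-1},v_r}}{p(Z_r|v_{r-1})}
\le en\,\PP(W_{s:t}=v|\bm Z).
\end{align*}
Summing over steady paths shows that $W$ is steady on $[s,t]$ with conditional probability at least $G_{s,t}/(en)$. Almost surely this holds for all pairs $(s,t)$ at once. If $s$ lies in the epoch $[t_i,t]$, then $G_{s,t}\ge G_{t_i,t}\ge1/2$.
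\end{proof}

Note that the rate of epochs depends on neither $n$ nor the alphabet, and that no mixing or separation assumption is involved.

\subsection{The memory that suffices}

The next construction finds steady probes without knowing the epochs or the forecasts $m_t$.

\begin{proposition}\label{prop:tournament}
There is an absolute constant $C_0$ with the following property. Let $1\le k\le n$, $B\ge2$ and $J\ge1$ be integers, and put $\ell=\log(nB^J)$. Then some macroscopic automaton with constant initial state has memory at most $C_0kJ\ell$ and
\[
\Loss\le C_0\,\ell\,\Big(B^{-J}+\frac{BJ\,n\delta}{k}\Big).
\]
\end{proposition}

\begin{proof}
Put $M=nJB^{J+1}$, so that $\log M\le3\ell$, and put $\Lambda=\log(kM)$. We describe a randomised predictor for $M$ steps, and remove the randomness at the end.

\emph{Rounding.} Let $\bar p(z)=\frac1n\sum_vp(z|v)$. Since $m_t$ is a mixture of the laws $p(\cdot|v)$, we have $\bar p\ge m_t/n$. Let $\zeta(z,v)$ be the number $\log[(1-\frac1M)p(z|v)/\bar p(z)+\frac1M]$, rounded down to a multiple of $1/M$. Set $\hat p(z|v)=\bar p(z)e^{\zeta(z,v)}$. Then
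\[
\sum_z\hat p(z|v)\le1,\qquad\hat p(z|v)\ge e^{-3/M}p(z|v),\qquad|\zeta|\le1+\log M.
\]
Define the \emph{rounded score} $\hat\sigma$ by replacing $p$ with $\hat p$. A path that is steady on $[s,t]\subseteq[0,M]$ has $\hat\sigma\ge-4$ on every subinterval. The difference between two rounded scores on the same interval is a difference between sums of $\zeta$, so it can be computed without $m_t$.

\emph{Contests.} For each scale $j=1,\dots,J$, divide $(0,M]$ into consecutive \emph{trials} of length $B^j$. Each scale has one \emph{incumbent} probe, the first of which is born at time $0$. At the start of every trial, $k$ new probes are born as \emph{challengers}. At its end, the challenger with the highest rounded score on the trial replaces the incumbent if it beats the incumbent's rounded score on the trial by more than $\Lambda+4$. All other challengers are dropped. For the analysis, dropped probes continue to run.

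\emph{Forecasts.} There are $Q=J(k+1)+1\le M$ slots. One always proposes $\bar p$, and each of the others proposes $\hat p(\cdot|W_{t-1})$ for the probe $W$ that occupies it. Write $\hat p_i$ for the proposal of slot $i$. The slot carries an integer weight $w_i\in[1,M^2]$, initially $1$. We forecast $q(z)\propto\sum_iw_i\hat p_i(z)$, and after reading $z$ we replace $w_i$ by
\[
w'_i=\left\lceil M^2\,\frac{w_i\hat p_i(z)}{\sum_lw_l\hat p_l(z)}\right\rceil .
\]
The weights sum to at most $M^2+M$, so $q(z)\ge(1+1/M)^{-1}\hat p_i(z)\,w_i/w'_i$. Telescoping shows that, for every slot $i$ and every interval $I\subseteq(0,M]$,
\begin{equation}\label{eq:share}
\sum_{t\in I}\log q_t(Z_t)\ge\sum_{t\in I}\log\hat p_{i,t}(Z_t)-2\log M-1.
\end{equation}

\emph{Counting failures.} Fix a scale. Call a probe \emph{poor} on a trial if its rounded score there is below $-\Lambda-8$. A trial \emph{fails} if its incumbent and all its challengers are poor. A trial $(a,b]$ is \emph{interior} if $a$ and $b$ lie in the same epoch. At most $K$ trials are not interior.

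An interior trial is a \emph{rescue} if one challenger is steady from $a$ to the end of the epoch, while the incumbent and the other $k-1$ challengers are poor. Condition on $\bm Z$ and on the seeds of all probes except the challengers of a given interior trial. These challengers are then i.i.d., each being poor with some probability $x$. If the incumbent is not poor, the trial cannot fail. Otherwise it fails with probability $x^k$. Since a steady probe is not poor, Proposition~\ref{prop:epochs}(b) shows that it is then a rescue with probability at least $kx^{k-1}/(2en)$. Therefore
\begin{equation}\label{eq:rescue}
\E[\#\text{failed interior trials}]\le\frac{2en}{k}\,\E[\#\text{rescues}].
\end{equation}

Call a challenger a \emph{fluke} if its rounded score on its trial exceeds $\Lambda$. Given $Z_{<t}$ and the seeds, $Z_t$ has law $m_t$. As $\sum_z\hat p(z|v)\le1$, each challenger has $\E e^{\hat\sigma}\le1$. By Markov's inequality, the expected number of flukes at this scale is at most $kMe^{-\Lambda}=1$.

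After a rescue, the steady challenger becomes the incumbent. It has $\hat\sigma\ge-4$ on every later trial within the epoch, so only a fluke can replace it there, and no further rescue occurs until it is replaced. Hence there are at most $K+1+\#\text{flukes}$ rescues. By Eq.~\eqref{eq:rescue} and Proposition~\ref{prop:epochs}(a), the number $F$ of failed trials at all scales satisfies
\[
\E F\le J\Big(\E K+\frac{2en}{k}(\E K+2)\Big)\le\frac{7Jn}{k}\,(20M\delta+2).
\]

\emph{Total loss.} Start from the trials of scale $J$. Repeatedly split each failed trial into its $B$ equal parts, stopping at trials that do not fail and at single steps. This partitions $(0,M]$ into at most $MB^{-J}+BF$ pieces. On a trial that does not fail, some slot has rounded score at least $-\Lambda-8$. On a single step, we have $\bar p\ge m_t/n$. By Eq.~\eqref{eq:share}, each piece contributes at most $O(\ell)$ to $\sum_t\log[m_t(Z_t)/q_t(Z_t)]$. Thus
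\[
\frac1M\,\E\sum_{t=1}^M\log\frac{m_t(Z_t)}{q_t(Z_t)}\le O(\ell)\Big(15B^{-J}+\frac{140\,BJn\delta}{k}\Big).
\]

\emph{Determinism and memory.} Fix seeds for which this bound holds, and restart the predictor with the same seeds every $M$ steps. By stationarity, all cycles have the same expected loss. The result is a deterministic automaton. Its state consists of the time modulo $M$, the weights, and three items for each probe in a slot: its identity, its current state, and its sum of $\zeta$ over the current trial. Each item takes $M^{O(1)}$ values, so the memory is $O(Q\log M)=O(kJ\ell)$.
\end{proof}

Choosing the parameters gives the first half of our main result.

\begin{theorem}\label{thm:upper}
Let $n\ge2$, $d\ge1$, $\delta\ge0$ and $0<\gamma\le1/2$. Put $\lambda=\log(n/\gamma)$ and $\Phi=\min\{n,n\delta/\gamma,d/\gamma\}$. Then
\[
\Mem(n,d,\delta,\gamma)\le C\,(\lambda^2+\lambda^4\Phi)
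\qquad\text{and}\qquad
\Mem(n,d,\delta,\gamma)\le C\Big(\lambda+\lambda^3\,\frac{n\delta}{\gamma^2}\Big).
\]
\end{theorem}

\begin{proof}
A level with one $\upsilon$-state is i.i.d.\ and needs no memory. Both bounds increase with $n$ and $\delta$, so we may take these to be the actual number of states and the actual defect. Note that $\lambda\ge1$.

Fix a constant $A\ge1$ with $C_0(2+\log2A)/A\le1/2$. Suppose that $A\lambda/\gamma\le B^J\le2A\lambda/\gamma$. Then $\ell\le(2+\log2A)\lambda$, and so $C_0\ell B^{-J}\le\gamma/2$. Put $k=\max\{1,\lceil2C_0\ell BJn\delta/\gamma\rceil\}$.

If $k\le n$, Proposition~\ref{prop:tournament} gives $\Loss\le\gamma$. If $k>n$, Lemma~\ref{lem:standard} gives $\Loss\le\gamma$ with memory at most $2k\lambda$. In both cases the memory is
\[
O(kJ\lambda)=O\big(J\lambda+BJ^2\lambda^2\,n\delta/\gamma\big).
\]
Taking $J=1$ and $B=\lceil A\lambda/\gamma\rceil$ proves the second bound. Taking $B=2$ and $J=\lceil\log_2(A\lambda/\gamma)\rceil=O(\lambda)$ gives memory $O(\lambda^2+\lambda^4n\delta/\gamma)$. Together with Lemma~\ref{lem:standard}, this proves the first.
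\end{proof}

\subsection{The memory that is necessary}

The next two constructions are stationary Markov chains $X_t=(\theta_t,Z_t)$ whose transitions depend only on $\theta_t$, with the spatial coarse-graining $X_t\mapsto Z_t$. Both $E_t$ and $U_t$ are then functions of $\theta_t$. The entropy rate of $\bm Z$ is at most that of $\bm X$, which is $H(Z_1|\theta_0)+H(\theta_1|\theta_0,Z_1)$. Hence the defect $\delta_0$ of such a system satisfies
\begin{equation}\label{eq:faults}
\delta_0\le H(\theta_1|\theta_0,Z_1).
\end{equation}
We first show that the dependence on $\gamma$ persists however small the defect is.

\begin{counter}[A vanishing defect does not bound the number of states]\label{cex:two}
Fix $N\ge1$ and $\beta=1/(2N)$. Let the sign $\theta_t$ flip with probability $\eta\in(0,1/2)$ at each step, and let $Z_{t+1}$ be a sign drawn with mean $\beta\theta_t$ using fresh noise. Then $\delta_0\to0$ as $\eta\to0$, but every automaton with at most $N$ states has $\Loss+\delta_0\ge1/(88N^2)$.
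\end{counter}

\begin{proof}
The first claim follows from Eq.~\eqref{eq:faults}. The pair $(\theta_t,S_t)$ is a finite Markov chain, whose recurrent classes have the form $\{\pm1\}\times\mathcal C$. Its time-averaged law converges to a mixture of their stationary laws. Let $\pi$ be one of these laws.

By the Markov chain tree theorem~\cite{leighton}, $\pi(\theta,s)$ is proportional to the sum, over spanning trees directed towards $(\theta,s)$, of the product of their transition probabilities. Reversing the sign of $\theta$ at every vertex changes each transition probability by a factor of at most $(1+\beta)/(1-\beta)\le e^{8\beta/3}$. A tree has fewer than $2N$ edges, so $\pi(\theta,s)\le e^3\pi(-\theta,s)$. It follows that $\pi(\theta|s)\ge1/22$.

If $q(\cdot|s)$ has mean $y$, Pinsker's inequality bounds the expected divergence given $s$ from below by $[(\beta-y)^2+(\beta+y)^2]/44\ge\beta^2/22$. Equation~\eqref{eq:micro} completes the proof.
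\end{proof}

For the main lower bound we need the fact that a short message cannot be informative about many parities at once.

\begin{lemma}\label{lem:level}
Let $\kappa\ge2$ be even. Let $\psi_1,\psi_2,\dots$ be finitely many random signs, such that every product of between $1$ and $\kappa$ distinct ones has mean zero. If $Y$ takes at most $e^\kappa$ values, then $\sum_i\E\big[\E(\psi_i|Y)^2\big]\le e^2\kappa$.
\end{lemma}

\begin{proof}
Fix a value $y$ and let $a=a(y)$ be the vector with entries $\E(\psi_i|Y=y)$. Then $\|a\|^2=\E(\sum_ia_i\psi_i|Y=y)$. The $\kappa$-th moment of $\sum_ia_i\psi_i$ is the same as for independent fair signs. The inequalities of Jensen and Khintchine thus give
\[
\PP(Y=y)\,\|a\|^{2\kappa}\le\E\Big(\sum_ia_i\psi_i\Big)^\kappa\le\kappa^{\kappa/2}\|a\|^\kappa.
\]
Hence $\E\|a(Y)\|^\kappa\le e^\kappa\kappa^{\kappa/2}$, and a second use of Jensen's inequality proves the claim.
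\end{proof}

\begin{proposition}\label{prop:ring}
Let $b,R\ge1$ be integers, let $\kappa\ge2$ be even, and let $\eta>0$. Assume that
\[
b\le n/8,\qquad n^\kappa\le2^{bd},\qquad\kappa R\le n/240,\qquad8bR\eta\le1.
\]
Then there is a Markov chain with at most $n$ causal states, and a spatial coarse-graining with $2^d$ symbols and defect $\delta_0\le\eta\log(en/\eta)$, for which every automaton of memory at most $\kappa$ has $\Loss+\delta_0\ge\eta R/128$.
\end{proposition}

\begin{proof}
\emph{The ring.} Take a ring of sites $0,\dots,n'-1$, where $n'\in[n/4,n/2]$ is a multiple of $4b$. Site $i$ is a \emph{reading} site if $i\bmod4b<2b$, a \emph{check} site if $i\bmod4b=2b$, and \emph{silent} otherwise. Macroscopic symbols lie in $\{\pm1\}^d$. Each reading site carries a parity $\chi_i$, that is, the product of some subset of the $d$ coordinates.

The hidden state $\theta_t=(i,\varsigma)$ consists of a site and a sign, called the register. The symbol $Z_{t+1}$ is uniform, except at a check site, where its law is $2^{-d}(1+\varsigma z^{(1)}/2)$ with $z^{(1)}$ the first coordinate. The site then advances by one. The register becomes $\varsigma\chi_i(Z_{t+1})$ if $i$ was a reading site, and $+1$ otherwise. Finally, with probability $\eta$ a \emph{fault} replaces $\theta_{t+1}$ by a uniformly random state. There are $2n'\le n$ hidden states, and Eq.~\eqref{eq:faults} gives $\delta_0\le\eta\log(e/\eta)+\eta\log n$.

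\emph{Choice of parities.} Whenever $i,\dots,i+b-1$ are all reading sites, define $\psi_i(z_0,\dots,z_{b-1})=\prod_r\chi_{i+r}(z_r)$. Choose the $\chi_i$ independently and uniformly. For a non-empty set $I$ of such indices, $\prod_{i\in I}\psi_i$ is constant only if $\prod_{i\in I}\chi_{i+r}$ is constant for each $0\le r<b$. The $r$-th condition involves $\chi_{\max I+r}$, which appears in no earlier condition. All of them therefore hold with probability $2^{-bd}$. There are fewer than $n^\kappa\le2^{bd}$ non-empty sets with $|I|\le\kappa$. So we can fix parities for which the $\psi_i$, evaluated on a uniform block, satisfy the hypothesis of Lemma~\ref{lem:level}.

\emph{What the automaton learns after a fault.} Consider an experiment of $4bR$ steps with $S_0=s$ fixed, $\theta_0$ uniform, and no faults. Let $P_j$ be its law given the initial site $j$, and let $P_*$ be the law under which all symbols are independent and uniform.

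A \emph{frame} is a passage through $2b$ reading sites and the following check site. For a frame $f$, let $\chi_f$ be the product of the parities read and the first coordinate of the check symbol. The density of the symbols under $P_j$ with respect to $P_*$ is $\prod_f(1+\chi_f/2)$. Here $f$ ranges over the frames that are entered after time $0$ and completed during the experiment. A frame under way at time $0$ contributes a factor $1$, by averaging over the initial register.

Cut the symbols into $4R$ blocks of length $b$, and let $\Pi=(S_b,S_{2b},\dots,S_{4bR})$. Under $P_*$ and given $\Pi$, the blocks are independent, with block $r$ uniform on the words that lead from $S_{(r-1)b}$ to $S_{rb}$. No block meets two frames, because frames are separated by $2b-1$ silent steps. The density of $\Pi$ under $P_j$ with respect to $P_*$ is therefore $\prod_f(1+y_f/2)$, where $y_f=\E_*(\chi_f|\Pi)$. Since $\E_*y_f=0$, and $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$,
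\[
D(P_*^\Pi\|P_j^\Pi)\le\frac14\sum_f\E_*y_f^2.
\]

The reading part of each frame contains a whole block, say block $r$. As $y_f$ factorises over blocks, with factors bounded by $1$,
\[
|y_f|\le\big|\E_*\big(\psi_{j+(r-1)b}(\text{block }r)\,\big|\,S_{(r-1)b},S_{rb}\big)\big|.
\]
For fixed $r$, distinct sites $j$ give distinct indices modulo $n'$. Apply Lemma~\ref{lem:level} to each block, conditionally on $S_{(r-1)b}$ and with $Y=S_{rb}$. This gives $\sum_jD(P_*^\Pi\|P_j^\Pi)\le e^2\kappa R$. By Pinsker's inequality, the distances $v_j=\mathrm{TV}(P_*^\Pi,P_j^\Pi)$ satisfy
\begin{equation}\label{eq:tv}
\frac1{n'}\sum_jv_j\le\sqrt{\frac{e^2\kappa R}{2n'}}\le\sqrt{\frac{2e^2}{240}}\le\frac14.
\end{equation}

\emph{The resulting loss.} Say that the automaton \emph{bets} at time $t$ if $q(\cdot|S_t)$ is at total variation distance at least $1/8$ from the uniform law. The true forecast is at distance $1/4$ from uniform at check sites, and is uniform elsewhere. Failing to bet at a check site, or betting at any other site, thus costs a divergence of at least $1/32$.

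Let $A_t$ be the set of the $n'/(4b)$ sites $j$ for which $j+t$ is a check site. It is disjoint from $A_{t+1}$. For $j\in A_t\cup A_{t+1}$, none of the symbols $Z_{b\lfloor t/b\rfloor+1},\dots,Z_t$ comes from a check site, so they are uniform and independent of the past. The laws of $S_t$ under $P_j$ and $P_*$ are therefore within distance $v_j$. Writing $\Delta_t(s)$ for the expectation of $D(p(\cdot|\theta_t)\|q(\cdot|S_t))$ in the experiment, we find
\[
32n'\Delta_t(s)\ge\sum_{j\in A_t}P_j(\text{no bet})+\sum_{j\in A_{t+1}}P_j(\text{bet})
\ge\frac{n'}{4b}-\sum_{j\in A_t\cup A_{t+1}}v_j.
\]
As $t$ ranges over $0,\dots,4bR-1$, each $j$ appears $2R$ times in the last sum. By Eq.~\eqref{eq:tv}, $\sum_{t<4bR}\Delta_t(s)\ge R/64$ for every $s$.

\emph{The stationary process.} For $r\ge1$ and $0\le t<4bR$, consider the event that the last fault up to time $r+t$ occurred at time $r$. Its probability is $\eta(1-\eta)^t\ge\eta/2$. Given this event, $\theta_r$ is uniform and independent of $S_r$, and the law of $S_r$ is unchanged. The conditional expected divergence at time $r+t$ is thus $\E\Delta_t(S_r)$. These events are disjoint for a given value of $r+t$, and divergences are non-negative. The sum in Eq.~\eqref{eq:micro} is therefore at least $(T-4bR)\,\eta R/128$, which proves the claim.
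\end{proof}

We can now prove the second half of our main result.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $d\ge1$, $\delta>0$ and $0<\gamma\le10^{-5}$, with $\lambda$ and $\Phi$ as in Theorem~\ref{thm:upper}. Then
\[
\Mem(n,d,\delta,\gamma)\ge c\,(\lambda_d+\Phi/\lambda),
\qquad\text{where}\quad\lambda_d=\min\{\lambda,\,d/\gamma\}.
\]
This holds even for spatial coarse-grainings of finite Markov chains with at most $n$ causal states.
\end{theorem}

The term $\lambda_d$ makes this statement narrower than the lower bound displayed in Eq.~\eqref{eq:sandwich}. That display holds as written when $d\ge\gamma\lambda$, which includes the setting of Table~\ref{tab:regimes}. For smaller alphabets its term $\lambda$ must be read as $\lambda_d$. Equation~\eqref{eq:law} is unaffected, since $\lambda_d\ge1$.

\begin{proof}
We first prove $\Mem\ge c\lambda_d$. In Counterexample~\ref{cex:two}, take the largest $N$ with $N<(176\gamma)^{-1/2}$, and take $\eta$ so small that $\delta_0\le\min\{\delta,\gamma\}$. Every automaton with at most $N$ states then has $\Loss>\gamma$. Hence $\Mem\ge\frac12\log[1/(176\gamma)]\ge\frac14\log(1/\gamma)>2$. This suffices if $n\le\gamma^{-4}$, because then $\lambda\le5\log(1/\gamma)$.

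Suppose that $n>\gamma^{-4}$, and put $\mu=\frac12\log_2n$. Let $d'=\min\{d,\lfloor\mu\rfloor\}$ and $w=\lfloor\min\{\mu/d',1/(16\gamma)\}\rfloor\ge1$. Consider a source that repeatedly draws a fresh uniform word of $w$ symbols from $\{\pm1\}^{d'}$ and emits it twice, with a uniformly random phase. Let $X_t$ consist of the phase and the part of the current word revealed so far. This is a Markov chain with at most $2w2^{d'w}\le n$ states, and it determines $Z_t$. The macroscopic past almost surely determines the phase, and hence the microscopic past, so the defect is zero.

For each repeated copy, let $S$ be the state of the automaton just before the copy begins. The optimal forecasts have zero loss on the copy. The automaton has expected loss at least $H(\text{word}|S)\ge d'w\log2-\log|\mathcal S|$. By Eq.~\eqref{eq:micro}, whose other terms are non-negative, $\Loss\le\gamma$ forces
\[
\log|\mathcal S|\ge d'w\log2-2w\gamma\ge d'w/2\ge c\min\{\log n,\,d/\gamma\}.
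\]
Since $\lambda\le\frac54\log n$ in this case, we again have $\Mem\ge c\lambda_d$.

It remains to prove $\Mem\ge c\Phi/\lambda$. As $\Mem>2$, we may assume that $\Phi\ge8$, so that $n\ge8$ and $\delta\ge\gamma/n$. Put $\delta'=\min\{\delta,\gamma\}$ and $y=\log(n/\delta')$, and note that $8\le y\le2\lambda$. Choose
\[
\eta=\frac{\delta'}{2y},\qquad
R=\Big\lfloor\frac{256\gamma}{\eta}\Big\rfloor+1\le\frac{257\gamma}{\eta},\qquad
b=\Big\lfloor\min\Big\{\frac n8,\frac1{2056\gamma}\Big\}\Big\rfloor\ge1.
\]
Then $\eta\log(en/\eta)=\delta'(1+y+\log2y)/(2y)\le\delta'$. Moreover, $8bR\eta\le1$ and $\eta R/128>2\gamma$. By Proposition~\ref{prop:ring}, $\Mem>\kappa$ for every even $\kappa\ge2$ that does not exceed
\[
x=\min\Big\{\frac{n}{240R},\ \frac{bd\log2}{\log n}\Big\}
\ge\frac cy\min\Big\{\frac{n\delta'}{\gamma},\ nd,\ \frac d\gamma\Big\}=\frac{c\,\Phi}{y}.
\]
Thus $\Mem\ge x-2$. Combined with $\Mem>2$, this gives $\Mem\ge x/2\ge c\Phi/(4\lambda)$.
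\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together establish Eq.~\eqref{eq:law} and the last three rows of Table~\ref{tab:regimes}. In particular, fix $\gamma\le10^{-5}$ and take $d\ge n$. The worst-case number of states is then polynomial in $n$ when $\delta\le1/(n\log^2n)$, and equals $\exp(n^{1-\alpha+o(1)})$ when $\delta=n^{-\alpha}$ with $0<\alpha<1$.

\begin{thebibliography}{99}
\bibitem{bertschinger} N. Bertschinger, E. Olbrich, N. Ay, and J. Jost, ``Information and closure in systems theory,'' in \emph{Proc. 7th German Workshop on Artificial Life}, 2006.
\bibitem{pfante} O. Pfante, N. Bertschinger, E. Olbrich, N. Ay, and J. Jost, ``Comparison between different methods of level identification,'' \emph{Adv. Complex Syst.} 17, 1450007, 2014.
\bibitem{barnett} L. Barnett and A. K. Seth, ``Dynamical independence: Discovering emergent macroscopic processes in complex dynamical systems,'' \emph{Phys. Rev. E} 108, 014304, 2023.
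\bibitem{rosas} F. E. Rosas, B. C. Geiger, A. I. Luppi, A. K. Seth, D. Polani, M. Gastpar, and P. A. M. Mediano, ``Software in the natural world: A computational approach to hierarchical emergence,'' arXiv:2402.09090, 2024.
\bibitem{shalizi} C. R. Shalizi and J. P. Crutchfield, ``Computational mechanics: Pattern and prediction, structure and simplicity,'' \emph{J. Stat. Phys.} 104, 817--879, 2001.
\bibitem{geiger} B. C. Geiger and C. Temmel, ``Lumpings of Markov chains, entropy rate preservation, and higher-order lumpability,'' \emph{J. Appl. Probab.} 51, 1114--1132, 2014.
\bibitem{symmetry} F. E. Rosas, ``Symmetries at the origin of hierarchical emergence,'' arXiv:2512.00984, 2025.
\bibitem{cifuentes} S. Cifuentes, ``Approximate homomorphisms and convergent representations in transducers,'' arXiv:2608.20428, 2026.
\bibitem{marzen} S. Marzen and J. P. Crutchfield, ``Circumventing the curse of dimensionality in prediction: Causal rate-distortion for infinite-order Markov processes,'' arXiv:1412.2859, 2014.
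\bibitem{feng} P. Feng and C. Meng, ``Recursive memory for prediction and generation,'' arXiv:2611.13760, 2026.
\bibitem{sharan} V. Sharan, S. Kakade, P. Liang, and G. Valiant, ``Prediction with a short memory,'' in \emph{Proc. STOC}, 2018; arXiv:1612.02526.
\bibitem{chamberlain} G. Chamberlain, ``The general equivalence of Granger and Sims causality,'' \emph{Econometrica} 50, 569--581, 1982.
\bibitem{gourieroux} C. Gouri\'eroux, A. Monfort, and E. Renault, ``Kullback causality measures,'' \emph{Ann. \'Econ. Stat.} 6/7, 369--410, 1987.
\bibitem{gordon} N. J. Gordon, D. J. Salmond, and A. F. M. Smith, ``Novel approach to nonlinear/non-Gaussian Bayesian state estimation,'' \emph{IEE Proc. F} 140, 107--113, 1993.
\bibitem{herbster} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Mach. Learn.} 32, 151--178, 1998.
\bibitem{pengzhang} B. Peng and F. Zhang, ``Online prediction in sub-linear space,'' in \emph{Proc. SODA}, 2023; arXiv:2207.07974.
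\bibitem{pengrubinstein} B. Peng and A. Rubinstein, ``Near optimal memory-regret tradeoff for online learning,'' in \emph{Proc. FOCS}, 2023; arXiv:2303.01673.
\bibitem{aliakbarpour} M. Aliakbarpour, M. Bun, and A. Smith, ``Hypothesis selection with memory constraints,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{shamir} O. Shamir, ``Fundamental limits of online and distributed algorithms for statistical learning and estimation,'' in \emph{Proc. NeurIPS}, 2014.
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{hellman} M. E. Hellman and T. M. Cover, ``Learning with finite memory,'' \emph{Ann. Math. Stat.} 41, 765--782, 1970.
\bibitem{leighton} F. T. Leighton and R. L. Rivest, ``Estimating a probability using finite memory,'' \emph{IEEE Trans. Inf. Theory} 32, 733--742, 1986.
\end{thebibliography}

\end{document}
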